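# Sharp Dimension Thresholds for the Fixed Points of Lloyd's and Hartigan's $k$-Means Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lederman et al. (2026) showed that, on a noisy two-component Gaussian mixture of sufficiently high dimension, Lloyd's algorithm leaves every approximately balanced partition unchanged, while Hartigan's algorithm can stop only at the true partition. We determine the dimensions at which these phenomena begin. With $n$ samples, all partitions become Lloyd fixed points at $d=\kappa n^2$ for an explicit $\kappa$, and almost all do at $d=2n\log n$. The earlier sufficient condition was $d\gtrsim n^3$. For equal classes, center variance $\tau^2$ and noise variance $\sigma^2$, the incorrect Hartigan fixed points disappear at $d=4h_*^2\,n\sigma^4/\tau^4$, where $h_*\approx0.351$ is the stability threshold of the Sherrington–Kirkpatrick spin glass. Below this dimension there are exponentially many of them. Each threshold is proved from both sides.

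## 1 Introduction

The $k$-means objective is usually minimized by local search. Lloyd's algorithm (Lloyd, 1982) sends all samples to their nearest centroids at once. Hartigan's algorithm (Hartigan, 1975) moves one sample at a time, whenever the move lowers the objective. The fixed points of each algorithm are its possible outputs.

Lederman et al. (2026) proved that these two sets of fixed points can differ drastically in high dimension. They describe their bounds as conservative, and ask how far they can be tightened and what happens when the dimension or the noise decreases. This paper finds the thresholds.

### 1.1 Main Results

The precise statements, which also treat unequal classes, are Theorems 3.4 and 3.8.

**Theorem 1.1 (Informal).** *Draw $n$ samples in $\mathbb R^d$ from two classes of equal size, with standard normal centers and noise covariance $\sigma^2I_d$. Let $\mathcal F_{\rm Lloyd}$ be the event that every partition is a Lloyd fixed point. Let $\mathcal F_{\rm Hart}$ be the event that some incorrect partition is a Hartigan fixed point. As $n\to\infty$ and $d/n\to\infty$:*

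1. *If $n/\sigma^2\to\rho<2$, then $\mathbb P(\mathcal F_{\rm Lloyd})$ jumps from $0$ to $1$ at $d=\kappa(\rho)n^2$. The constant is explicit, and $\kappa(0)=2/\pi$.*
2. *If $\sigma^2/\sqrt n\to\infty$, the fraction of partitions that are Lloyd fixed points jumps from $0$ to $1$ at $d=2n\log n$.*
3. *At every noise level, $\mathbb P(\mathcal F_{\rm Hart})$ drops from $1$ to $0$ at $d=4h_*^2\,n\sigma^4\approx0.49\,n\sigma^4$.*

| Property | Sufficient condition proved by Lederman et al. | Threshold proved here |
|---|---|---|
| Lloyd fixes all approximately balanced partitions | $d\gtrsim n^3$ | $\kappa_{\rm bal}\,n^2$ |
| Lloyd fixes almost all partitions | $d\gtrsim n^3$, for $\sigma^2\gtrsim n$ | $2n\log n$, for $\sigma^2\gg\sqrt n$ |
| Hartigan fixes no incorrect partition | $d\gtrsim n^3\sigma^4$ | $4h_*^2\,n\sigma^4$ |

The informal theorem of that paper announces $d\gtrsim n\sigma^4$ in the last row. Its formal bound (Corollary 3.12) has an additional factor $n^{-2}$ in the exponential rate, and gives the condition in the table. We prove the announced order, show that it is necessary, and identify the constant. We also give exponential probability bounds for finite $n$.

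### 1.2 Prior Art

The closest work is that of Lederman et al. (2026) and its precursor on Lloyd's algorithm (Silva-Sánchez and Lederman, 2025). Both combine a tail bound for one sample with a union bound over partitions. Telgarsky and Vattani (2010) showed that Hartigan fixed points form a subset of Lloyd fixed points, and Balanov et al. (2026) carry the comparison over to EM. Ndaoud (2022) found the statistical threshold for exact recovery, using a variant of Lloyd's iteration that removes each sample's influence on itself.

Our Hartigan analysis reduces to *gapped states*, which are sign vectors all of whose local fields exceed a given level. The constant $h_*$ goes back to Treves and Amit (1988). Dandi et al. (2023) established the corresponding threshold with $o(n)$ exceptional coordinates. Minzer et al. (2023) obtained it without exceptions for $\mathbb G(n,1/2)$, given a numerically verified assumption. Our second-moment calculation leads to their variational problem. We prove the inequality that we need, so our theorems are unconditional.

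Two further ideas are borrowed. Interpolation between Wishart and Gaussian couplings appears in Zhao (2011), and we use the Stein-kernel form of interpolation (Nourdin et al., 2014). Lemma D.4 adapts an argument for the perceptron (Talagrand, 2011; Nakajima and Sun, 2023).

## 2 Preliminaries

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Matrix norms are operator norms, and $P=I-\mathbf 1\mathbf 1^\top/n$. The abbreviation "w.h.p." means with probability tending to one.

### 2.1 The Observational Model

**Model 2.1.** Fix a partition of $[n]$ into nonempty classes $S_1,S_2$. For $i\in S_\ell$, the sample $x_i$ is $\mu_\ell$ plus $\mathcal N(0,\sigma^2I_d)$ noise, where $\mu_1,\mu_2\sim\mathcal N(0,\tau^2I_d)$. The centers and noise vectors are independent. Put
$$n_\ell=|S_\ell|,\qquad R_\ell=n_\ell/n,\qquad R_*=\min(R_1,R_2),\qquad\theta=\tau^2/\sigma^2 .$$

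**All asymptotic statements assume $n\to\infty$, $d/n\to\infty$ and $R_1\to R\in(0,1)$.** The variances may depend on $n$ arbitrarily.

The classes are *evenly split* if $R=1/2$ and, for each $n$, either $n$ is even or $|n_1-n_2|\ge n^{1/4}$. This covers equal classes and, w.h.p., independent fair labels.

### 2.2 The $k$-Means Problem

A *partition* is a division $\{C,C'\}$ of $[n]$ into two nonempty clusters. Its loss is the sum of squared distances from the samples to their cluster centroids. A partition is:

- *correct* if it equals $\{S_1,S_2\}$;
- a *Lloyd fixed point* if no sample is strictly closer to the other centroid than to its own;
- a *Hartigan fixed point* if the loss cannot be lowered by moving one sample out of a cluster of size at least two;
- *approximately balanced* if $\big||C|-n/2\big|\le b_n$, for a given sequence $1\le b_n=o(n)$.

### 2.3 The Stability Constant

Let
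$$\Sigma(h)=\max_z\big\{\log(2\Phi(z))-(z+h)^2/2\big\}.\tag{1}$$
With $\lambda=\varphi/\Phi$, the maximizer solves $h=\lambda(z)-z$, and $\Sigma'(h)=-\lambda(z)<0$. Define $h_*$ by $\Sigma(h_*)=0$. The following rounded values show that $0.350<h_*<0.352$.

| $z$ | $\Phi(z)$ | $\lambda(z)$ | $h$ | $\Sigma(h)$ |
|---|---|---|---|---|
| $0.278$ | $0.60949$ | $0.62974$ | $0.35174$ | $-0.00026$ |
| $0.279$ | $0.60988$ | $0.62916$ | $0.35016$ | $0.00073$ |

## 3 Analytical Apparatus

We write both fixed-point conditions as $n$ linear inequalities in the Gram matrix. For Lloyd's algorithm we minimize each inequality over all partitions. For Hartigan's algorithm we study the $n$ inequalities jointly. Proofs are in the appendices.

### 3.1 Margins of a Partition

Scale the data so that the noise has variance one. Rotate it so that $\mu_1-\mu_2$ lies on the first axis, with length $\Delta$. Set $D=d-1$ and $\zeta=P\mathbf 1_{S_1}$. The Gram matrix of the centered samples is then
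$$G=aa^\top+DP+\sqrt D\,W,\tag{2}$$
where
$$a=\Delta\zeta+Pg,\qquad W=PAP,\qquad A=(\Xi\Xi^\top-DI)/\sqrt D .$$
Here $\Delta^2\sim2\theta\chi_d^2$, the vector $g\in\mathbb R^n$ and the matrix $\Xi\in\mathbb R^{n\times D}$ are standard Gaussian, and these three are independent. The rows of $\Xi$ are denoted $\xi_i$.

For a partition with sizes $c=|C|$ and $c'=|C'|$, put
$$w=cc'/n,\qquad s=\mathbf 1_C-\mathbf 1_{C'},\qquad u=P\mathbf 1_C/\sqrt w .$$
The vector $u$ has unit length. For a symmetric matrix $M$ with $M\mathbf 1=0$, define
$$L_i(M)=s_i\Big[(Ms)_i-\frac{c'-c}{n}u^\top Mu\Big],\qquad H_i(M)=L_i(M)-M_{ii}-\frac{u^\top Mu}{n}.$$

**Lemma 3.1 (Fixed-point criteria).** *A partition is a Lloyd fixed point if and only if $L_i(G)\ge0$ for all $i$. It is a Hartigan fixed point if and only if $H_i(G)\ge0$ for all $i$. Moreover, $L_i(P)=1$ and $H_i(P)=0$.*

Thus the large term $DP$ in (2) holds every sample in place under Lloyd's rule, and has no effect under Hartigan's rule.

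**Lemma 3.2 (Noise margins).** *Let $Q=u^\top Wu$ and $f=Wu-Qu$. Then*
$$L_i(W)=Q+2\sqrt w\,s_if_i .$$
*For a fixed partition, $Q\sim(\chi_D^2-D)/\sqrt D$ and $f=(1+Q/\sqrt D)^{1/2}\,\Pi g'$. Here $\Pi$ projects onto $\{\mathbf 1_C,\mathbf 1_{C'}\}^\perp$, and $g'$ is standard Gaussian and independent of $Q$.*

### 3.2 Analysis of Lloyd's Algorithm

Consider a sample whose class has proportion $r$. Suppose its cluster contains a fraction $x$ of its own class and a fraction $y$ of the other class. Put $p=rx+(1-r)y$ and
$$\Gamma=(1-r)^2\Big[\frac{y^2(1-p)}{p}-\frac{(1-y)^2p}{1-p}\Big],\qquad V=r\,\varphi(\Phi^{-1}(x))+(1-r)\,\varphi(\Phi^{-1}(y)).$$
We have $|\Gamma|\le p(1-p)\le1/4$, and both functions extend continuously to $x,y\in[0,1]$. Let $\mathcal D_{\rm all}=\{R,1-R\}\times[0,1]^2$, and let $\mathcal D_{\rm bal}$ be the subset where $p=1/2$.

**Lemma 3.3 (Smallest margin).** *If $n\theta\to\rho<\infty$, the minimum of $L_i(G)$ over all samples and all partitions is*
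$$\min_{\mathcal D_{\rm all}}\big\{d(1-2\rho\Gamma)-2n\sqrt d\,V\big\}+o_{\mathbb P}(d+n\sqrt d).$$
*For approximately balanced partitions, the same holds with $\mathcal D_{\rm bal}$.*

For $\rho<2$, define
$$\kappa_{\rm all}=\max_{\mathcal D_{\rm all}}\Big(\frac{2V}{1-2\rho\Gamma}\Big)^2,\qquad\kappa_{\rm bal}=\max_{\mathcal D_{\rm bal}}\Big(\frac{2V}{1-2\rho\Gamma}\Big)^2 .$$

**Theorem 3.4 (Main result: Lloyd's algorithm).**

**(a)** *Let $n\theta\to\rho\in[0,2)$. The probability that every partition is a Lloyd fixed point tends to $1$ if $\liminf d/n^2>\kappa_{\rm all}$, and to $0$ if $\limsup d/n^2<\kappa_{\rm all}$. The same holds for approximately balanced partitions with $\kappa_{\rm bal}$.*

**(b)** *Let $\sqrt n\,\theta\to0$. The fraction of partitions that are Lloyd fixed points tends in probability to $1$ if $\liminf d/(n\log n)>2$, and to $0$ if $\limsup d/(n\log n)<2$.*

**(c)** *There is an absolute constant $K_0$ such that, whenever $\sigma^2\ge n\tau^2$ and $d\ge K_0n^2$, all partitions are Lloyd fixed points with probability at least $1-e^{-d/(K_0n)}$.*

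For $\rho=0$, both constants equal $2/\pi$. For $R=1/2$,
$$\kappa_{\rm bal}=\max_z\Big(\frac{2\varphi(z)}{1-\rho(\Phi(z)-1/2)}\Big)^2 .$$
The noise range in (a) is also sharp for $R=1/2$. If $\rho>2$, Lemma 3.3 with $(x,y)=(\varepsilon,1-\varepsilon)$ gives, w.h.p., an approximately balanced partition that is not fixed, however large $d$ is.

### 3.3 Analysis of Hartigan's Algorithm

#### 3.3.1 Excluding Incorrect Fixed Points

Put $\Lambda=\Delta^2/\sqrt D$ and $b=a/\Delta$. Label the clusters so that $m=\sum_{i\in C}b_i\ge0$. Let $E=(C\cap S_2)\cup(C'\cap S_1)$ be the set of misplaced samples. The first lemma is deterministic.

**Lemma 3.5 (Shape of an incorrect fixed point).** *Suppose $\|b-\zeta\|_\infty\le R_*/8$, and let $K_W=24\|W\|/R_*^3$. At an incorrect Hartigan fixed point, either $\Lambda\sqrt n\le K_W$, or*
$$|E|>nR_*/8\quad\text{and}\quad\Lambda(1+m)\le K_W .$$

The remaining partitions are handled by a first moment. The next inequality shows that unequal cluster sizes do not raise the threshold. Let
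$$J(t)=\max_{0\le y\le1}\{-y^2/2-\log\Phi(t-y)\}.$$

**Lemma 3.6.** *For $p\in[0,1]$, $r=2\sqrt{p(1-p)}$ and $t\ge0$,*
$$\mathrm{Ent}(p)\le(h_*+rt)^2/4+J(t).$$

#### 3.3.2 Constructing Incorrect Fixed Points

Near the threshold, changing $m$ by a constant changes the margins at leading order. We therefore need gapped states with exactly prescribed class counts. Fix integers $k_\ell$ with $|k_\ell-n_\ell/2|\le n^{3/4}$. Let $\Omega$ be the set of $s\in\{\pm1\}^n$ with exactly $k_\ell$ plus signs in $S_\ell$, for $\ell=1,2$.

**Proposition 3.7.** *For every $\eta>0$ there is $\delta>0$ such that, w.h.p., at least $e^{\delta n}$ vectors $s\in\Omega$ satisfy*
$$\min_is_i(As)_i\ge(h_*-\eta)\sqrt n,\qquad|\mathbf 1^\top As|\le\eta n^{3/2}.$$

#### 3.3.3 The Threshold

**Theorem 3.8 (Main result: Hartigan's algorithm).** *Let $\nu=\tau^4d/(\sigma^4n)$.*

**(a)** *If $\liminf\nu>h_*^2/\big(4R^2(1-R)^2\big)$, then w.h.p. there is no incorrect Hartigan fixed point. The algorithm then returns the correct partition from every initialization.*

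**(b)** *Suppose the classes are evenly split and $\limsup\nu<4h_*^2$. Then, for some $\delta>0$, there are w.h.p. at least $e^{\delta n}$ Hartigan fixed points in which each cluster holds a fraction $1/2+o(1)$ of each class. For arbitrary class sizes, the same conclusion holds if $\limsup\nu<h_*^2/16$.*

**(c)** *There is an absolute constant $K_0$ such that, whenever $\sigma\ge\tau$ and $R_*^6\nu\ge K_0$, an incorrect Hartigan fixed point exists with probability at most $\exp(-R_*^6\theta^2d/K_0)$.*

For evenly split classes, (a) and (b) meet at $\nu=4h_*^2$. For every $R$, they determine the order $d\asymp n\sigma^4/\tau^4$.

## 4 Discussion and Conclusions

The two algorithms separate at much lower noise and dimension than was previously established. Take equal classes, $\tau=1$, $\sigma^2\gg\sqrt n$ and $d\ge n\sigma^4/2$. Then, w.h.p., Lloyd's algorithm does not move from a uniformly random partition, while Hartigan's algorithm is correct from every partition. The latter guarantee fails below $4h_*^2n\sigma^4$.

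Theorem 3.8(b) concerns the existence of bad fixed points and does not say that a typical run reaches one. We have not determined the Hartigan constant for classes that are not evenly split. The regime $d=O(n)$ and mixtures with more than two components are also not treated.

# Appendix

Appendix A lists standard estimates. Appendix B treats the margins and Lloyd's algorithm. Appendix C treats Hartigan's algorithm, except for Proposition 3.7, which is proved in Appendix D.

## A Standard Results

We use Gaussian concentration, the Gaussian Poincaré inequality, Slepian's inequality, and Prékopa's theorem that marginals of log-concave functions are log-concave.

**Fact A.1 (Chi-squared tails).** For $t\ge0$, each of the events $\chi^2_D\ge D+2\sqrt{Dt}+2t$ and $\chi_D^2\le D-2\sqrt{Dt}$ has probability at most $e^{-t}$.

**Fact A.2 (Entropy).** With $r=2\sqrt{p(1-p)}$, Pinsker's inequality gives $\mathrm{Ent}(p)\le\log2-(1-r^2)/2$. Also $\mathrm{Ent}(p)\le r\log2$ (Lin, 1991).

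**Fact A.3 (Davidson and Szarek, 2001).** For $U\subseteq[n]$ of size $k\le D$, with probability at least $1-2e^{-t^2/2}$,
$$\|A_{UU}\|\le2(\sqrt k+t)+(\sqrt k+t)^2/\sqrt D .$$

Write $\ell_k=k\log(en/k)$, so that $\binom nk\le e^{\ell_k}$ and $\sum_{k=1}^ne^{-2\ell_k}=o(1)$. Since $D/n\to\infty$, Fact A.3 gives $\mathbb E\|A\|=O(\sqrt n)$. Moreover, w.h.p.,
$$\begin{gathered}\|W\|\le\|A\|\le3\sqrt n,\qquad\|A_{UU}\|^2=O(\ell_{|U|})\ \text{ uniformly in }U,\\ \|A\mathbf 1\|_\infty=O(\sqrt{n\log n}),\qquad\max_i|W_{ii}|=O(\sqrt{\log n}).\end{gathered}\tag{3}$$
The second bound is a union bound with $t^2=6\ell_k$. The third holds because, given $\xi_i$, the entries $A_{ij}$ with $j\ne i$ are independent $\mathcal N(0,\|\xi_i\|^2/D)$. The fourth follows from $W_{ii}=A_{ii}-2(A\mathbf 1)_i/n+\mathbf 1^\top A\mathbf 1/n^2$.

## B Lloyd's Algorithm Proofs

### B.1 Proof of Lemma 3.1

Both $L_i$ and $H_i$ are invariant under exchanging the clusters, so take $i\in C$. Let $y_j$ be the centered samples and $T=\sum_{j\in C}y_j$. The centroids are $T/c$ and $-T/c'$. Since $(Gs)_i=2\langle y_i,T\rangle$ and $u^\top Gu=\|T\|^2/w$,
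$$L_i(G)=2\langle y_i,T\rangle-\frac{c'-c}{cc'}\|T\|^2=w\big(\|y_i+T/c'\|^2-\|y_i-T/c\|^2\big).\tag{4}$$
This proves the Lloyd criterion.

The loss equals $\sum_j\|y_j\|^2-n\|T\|^2/(cc')$. For $c\ge2$, moving $i$ fails to lower it exactly when
$$\frac{\|T-y_i\|^2}{(c-1)(c'+1)}\le\frac{\|T\|^2}{cc'}.$$
This rearranges to $H_i(G)\ge0$. For $c=1$ we have $T=y_i$ and $H_i(G)=0$.

Finally, $(Ps)_i=1+(c'-c)/n$, $u^\top Pu=1$ and $P_{ii}=1-1/n$. Hence $L_i(P)=1$ and $H_i(P)=0$. ∎

### B.2 Proof of Lemma 3.2

We have $Ws=2\sqrt w\,Wu=Q\,Ps+2\sqrt w\,f$. Together with $L_i(P)=1$, this gives the identity.

The vector $v=\Xi^\top u$ is standard Gaussian. It is independent of $\Pi\Xi$ because $\Pi u=0$. The stated law follows from $Q=(\|v\|^2-D)/\sqrt D$ and $f=\Pi Wu=\Pi\Xi v/\sqrt D$. ∎

### B.3 Proof of Lemma 3.3

Take $i\in C$, with parameters $(r,x,y)$. All errors below are uniform in $i$ and $C$.

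*Signal.* The other class makes up a fraction $(1-r)y/p$ of $C$ and a fraction $(1-r)(1-y)/(1-p)$ of $C'$. Identity (4), applied to the scalar data $\zeta$, therefore gives $L_i(\zeta\zeta^\top)=-n\Gamma$. Applied to $a$, it gives
$$L_i(aa^\top)=-n\Delta^2\Gamma+O\big(n\Delta\|g\|_\infty+n\|g\|_\infty^2\big)=-2\rho d\,\Gamma+o_{\mathbb P}(d+n\sqrt d).$$

*Noise.* We have $(W\mathbf 1_C)_i=(A\mathbf 1_C)_i-\frac cn(A\mathbf 1)_i-\frac1n\mathbf 1^\top AP\mathbf 1_C$. By (3),
$$L_i(W)=2\sum_{j\in C\setminus\{i\}}A_{ij}+O(\sqrt{n\log n}).$$
For given $(x,y)$, the sum is minimized by choosing the smallest entries of row $i$ within each class.

Among $N$ independent standard normals, the sum of the $k$ smallest differs from
$$N\int_0^{k/N}\Phi^{-1}=-N\varphi(\Phi^{-1}(k/N))$$
by at most $N$ times the Wasserstein-1 distance between their empirical law and $\mathcal N(0,1)$. This distance has mean $o(1)$ and is an $N^{-1/2}$-Lipschitz function of the sample. Gaussian concentration therefore allows a union bound over the $n$ rows and the two classes. Since $\|\xi_i\|^2/D\to1$ uniformly, the minimum of $L_i(W)$ for given $(r,x,y)$ is $-2nV+o_{\mathbb P}(n)$.

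Now add the three terms of (2). The attainable triples $(r,x,y)$ converge in Hausdorff distance to $\mathcal D_{\rm all}$, or to $\mathcal D_{\rm bal}$ for approximately balanced partitions. Continuity of $\Gamma$ and $V$ completes the proof. ∎

### B.4 Proof of Theorem 3.4

**(a)** Let $\kappa$ be the relevant constant. If $n\sqrt{\kappa/d}\le1-\varepsilon$, the minimum in Lemma 3.3 is at least $\varepsilon(1-\rho/2)d$, and the error is $o_{\mathbb P}(d)$.

If $\sqrt{d/\kappa}\le(1-\varepsilon)n$, evaluate the expression at a point attaining $\kappa$. There $V>0$, and the value is at most $-2\varepsilon Vn\sqrt d$. The error is $o_{\mathbb P}(n\sqrt d)$. Lemma 3.1 gives both claims.

**(b)** Choose a uniform partition independently of the data. Then $c-c'=O_{\mathbb P}(\sqrt n)$ and $\langle a,s\rangle=O_{\mathbb P}(\sqrt n\|a\|_\infty)$. Hence
$$\max_i|L_i(aa^\top)|=O_{\mathbb P}(\sqrt n\,\|a\|_\infty^2)=O_{\mathbb P}\big(\sqrt n(\theta d+\log n)\big)=o_{\mathbb P}(d).$$
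In Lemma 3.2 we have $Q=O_{\mathbb P}(1)$ and $\|\Pi g'-g'\|_\infty=o_{\mathbb P}(1)$. The usual asymptotics for the minimum of $n$ independent normals give
$$\min_iL_i(G)=(1+o_{\mathbb P}(1))\,d-(1+o_{\mathbb P}(1))\sqrt{2dn\log n}.$$
So the expected fraction of fixed partitions tends to $1$ or to $0$, as claimed. Convergence in probability follows.

**(c)** By Facts A.1 and A.3, if $K_0$ is large, then with probability at least $1-e^{-d/(K_0n)}$,
$$\Delta\le1.5\sqrt{d/n},\qquad\|g\|_\infty\le0.05\sqrt{d/n},\qquad\|W\|\le0.1\sqrt{d/n}.$$
On this event, (4) and Lemma 3.2 give, for every partition and every $i$,
$$L_i(G)\ge D-\tfrac n4(\Delta+2\|g\|_\infty)^2-\sqrt D(1+\sqrt n)\|W\|\ge D-0.64d-0.2d>0.\qquad∎$$

## C Hartigan's Algorithm Proofs

By (2) and Lemma 3.1, a partition is a Hartigan fixed point exactly when, for all $i$,
$$H_i(W)=(1-\tfrac1n)Q-W_{ii}+2\sqrt w\,s_if_i\ \ge\ \Lambda\gamma_i,\tag{5}$$
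where
$$\gamma_i=-H_i(bb^\top)=b_i^2-2s_imb_i+m^2\,\frac{s_i(c'-c)+1}{cc'}.\tag{6}$$

### C.1 Proof of Lemma 3.5

Put $\varepsilon=R_*/8$. Recall that $\zeta$ equals $R_2$ on $S_1$ and $-R_1$ on $S_2$.

Let $i\in C\cap S_2$. Then $b_i\le-(R_1-\varepsilon)$. Also $m=-\sum_{j\in C'}b_j\le c'(R_1+\varepsilon)$, so the last term of (6) is at least $-m^2/c'\ge-m(R_1+\varepsilon)$. Thus
$$\gamma_i\ge(R_1-\varepsilon)^2+m(R_1-3\varepsilon)\ge R_*^2(1+m)/2 .\tag{7}$$
By symmetry, the final bound holds for all $i\in E$.

Since $2\sqrt w\le\sqrt n$ and $\|f\|\le\|W\|$, the vector $(H_i(W))_i$ has Euclidean norm at most $3\sqrt n\|W\|$. Hence (5) and (7) give
$$\Lambda(1+m)\sqrt{|E|/n}\le6\|W\|/R_*^2 .$$
If $|E|>nR_*/8$, this yields the second alternative. Otherwise, since $\|b\|_\infty\le1$,
$$m\ge\sum_{j\in S_1}b_j-|E|\ge\tfrac78nR_1R_2-\tfrac18nR_*\ge nR_*/4 .$$
The partition is incorrect, so $|E|\ge1$, and the first alternative follows. ∎

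### C.2 Proof of Lemma 3.6

*Case $t\le1.1$.* By (1), $\log\Phi(y-h_*)\le y^2/2-\log2$ for all $y$. Taking $y=(t+h_*)/2$ gives $J(t)\ge\log2-(t+h_*)^2/4$. Using $1-r\le1-r^2$ and $t^2+2h_*t\le2$, we get
$$\frac{(h_*+rt)^2}4+J(t)\ge\log2-\frac{(1-r^2)(t^2+2h_*t)}4\ge\log2-\frac{1-r^2}2 .$$
Fact A.2 finishes this case.

*Case $t>1.1$.* Put $v=(\log2)/t$. The inequality $x^2/4\ge vx-v^2$ gives
$$(h_*+rt)^2/4\ge r\log2-j(t),\qquad j(t):=v^2-h_*v .$$
By Fact A.2, it suffices to show $J\ge j$. For $t\ge2$ we have $j<0\le J$. On $[1.1,2]$ the function $j$ is convex, with
$$j(1.1)<0.177,\qquad j(1.6)<0.037,\qquad j(2)<0 .$$
For $z\ge0$, choose $y=\lambda(z)$ in the definition of $J$, and bound the concave function $\log\Phi$ by its tangent at $z$. This gives
$$J(t)\ge-\log\Phi(z)+\lambda(z)^2/2+\lambda(z)(z-t).$$
With $z=1$ we obtain $J(t)\ge0.5-0.288t$, and this line exceeds $j$ at $1.1$ and $1.6$. With $z=2$ we obtain $J(t)\ge0.13-0.056t$, and this line exceeds $j$ at $1.6$ and $2$. Convexity of $j$ covers the two intervals. ∎

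### C.3 Proof of Theorem 3.8(a)

**Step 1: Reduction.** We have $\Lambda=(2+o_{\mathbb P}(1))\sqrt{\nu n}$. So there is a constant $h>h_*$ such that, w.h.p., $\Lambda R_1R_2\ge h\sqrt n$. Then $\Delta^2\gg\log n$, and $\|b-\zeta\|_\infty=o(1)$ w.h.p. Condition on $(\Delta,g)$ with these properties. It suffices to exclude incorrect fixed points on the event (3).

On that event $K_W=O(\sqrt n)$, so the first alternative of Lemma 3.5 is impossible. We may therefore assume $\Lambda=O(\sqrt n)$, and consider only partitions with $0\le m=O(1)$ and $|E|>nR_*/8$. Fact A.1 gives
$$\mathbb P(Q\ge x\sqrt n)\le e^{-nx^2/4+o(n)}\quad\text{uniformly for }0\le x\le3.\tag{8}$$

**Step 2: Small clusters.** Suppose $\min(c,c')\le\alpha n$. Some $i\in E$ has $|f_i|\le\|W\|/\sqrt{|E|}\le9/\sqrt{R_*}$. At a fixed point, (5) and (7) force
$$Q\ge\Lambda R_*^2/2-18\sqrt{\alpha n/R_*}-o(\sqrt n).$$
For small $\alpha$ this is at least $x_0\sqrt n$, where $x_0\in(0,3)$ does not depend on $\alpha$. There are at most $2e^{n\,\mathrm{Ent}(\alpha)}$ such sets $C$. By (8), a sufficiently small constant $\alpha$ excludes them all w.h.p.

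**Step 3: The joint probability.** Let $p=c/n\in[\alpha,1-\alpha]$ and $r=2\sqrt{p(1-p)}$, so that $2\sqrt w=r\sqrt n$. The $\gamma_i$ are bounded. Their average is $R_1R_2+o(1)$, because $\sum_is_ib_i=2m$.

Fix $\varepsilon>0$ with $h'=h-3\varepsilon>h_*$. Cover $[-3,3]$ by finitely many intervals $[x,x+\varepsilon]$. If $Q/\sqrt n$ lies in one of them, then (5) and Lemma 3.2 imply, for large $n$,
$$s_i(\Pi g')_i\ge-t_i\ \text{ for all }i,\qquad t_i=\frac{x+2\varepsilon-\Lambda\gamma_i/\sqrt n}{r}.\tag{9}$$
The average of the $t_i$ is at most $t:=(x-h')/r$. The left sides in (9) sum to zero, so (9) is possible only if $t\ge0$.

Fix $y\in[0,1]$. The averages of $s_ig_i'$ over $C$ and over $C'$ are independent of each other and of $\Pi g'$. Both exceed $y$ with probability
$$\Phi(-y\sqrt c)\,\Phi(-y\sqrt{c'})\ge e^{-ny^2/2-O(\log n)}.$$
If this happens and (9) holds, then $s_ig'_i\ge y-t_i$ for all $i$. By log-concavity, the latter event has probability $\prod_i\Phi(t_i-y)\le\Phi(t-y)^n$. Dividing and optimizing over $y$ shows that (9) has probability at most $e^{-nJ(t)+O(\log n)}$.

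**Step 4: Counting.** The event (9) is independent of $Q$, and $x=h'+rt$. For given $c$ and $x$, the union bound over partitions is therefore at most
$$\exp\Big(n\Big[\mathrm{Ent}(p)-\frac{(h'+rt)^2}4-J(t)\Big]+o(n)\Big)\le\exp\Big(-\frac{h'^2-h_*^2}4\,n+o(n)\Big),$$
by (8) and Lemma 3.6. There are $O(n)$ pairs $(c,x)$, so w.h.p. no incorrect fixed point exists.

Hartigan's algorithm lowers the loss at each move, so it terminates at a fixed point. That fixed point must be correct. ∎

### C.4 Proof of Theorem 3.8(b)

**Step 1: Class counts.** For $s\in\Omega$, let $C$ be its set of plus signs. Then $\langle\zeta,\mathbf 1_C\rangle=m_0:=k_1R_2-k_2R_1$. The choice $k_\ell=\lfloor n_\ell/2\rfloor$ always gives $|m_0|\le1/2$.

For evenly split classes we can achieve $m_0=o(1)$. If $n$ is even, the same choice gives $|m_0|\le|R_1-R_2|/2$. Otherwise, by symmetry, assume $q=n_1-n_2\ge n^{1/4}$. Take
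$$j=\lfloor q/2\rfloor,\qquad k_2=\lfloor jn_2/q\rfloor,\qquad k_1=k_2+j .$$
Then $|k_\ell-n_\ell/2|\le n^{3/4}$ and $nm_0=jn_2-k_2q\in[0,q)$, where $q=o(n)$.

**Step 2: Noise.** Take the vectors supplied by Proposition 3.7. They have $|c-c'|\le4n^{3/4}$, and
$$Ws=As-\frac{\mathbf 1^\top As}n\mathbf 1-\frac{c-c'}nPA\mathbf 1 .$$
By (3), each of them satisfies $\min_iH_i(W)\ge(h_*-2\eta-o(1))\sqrt n$.

**Step 3: Signal.** These vectors depend only on $\Xi$. Given $\Xi$, each $\langle Pg,\mathbf 1_C\rangle$ is a centered Gaussian of variance at most $n$. Put $N=(nD)^{1/4}\gg\sqrt n$. By Markov's inequality, w.h.p. at least half of the vectors satisfy
$$\langle a,\mathbf 1_C\rangle=\Delta m_0+o(N).$$
Also, w.h.p., $\|a-\Delta\zeta\|_\infty=o(N)$ and $\Delta^2=(2\sqrt\nu+o(1))N^2$. Multiplying (6) by $\Delta^2$, we conclude that these vectors satisfy
$$\frac{\min_iH_i(G)}{N^2}\ge h_*-2\eta-2\sqrt\nu\,\big(\|\zeta\|_\infty^2+2|m_0|\big)-o(1).$$
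The quantity in parentheses is at most $2$ in general, and is $1/4+o(1)$ for evenly split classes. Under either hypothesis, the right side is positive for small $\eta$. This gives at least $e^{\delta n}/4$ distinct fixed partitions, and we decrease $\delta$. ∎

### C.5 Proof of Theorem 3.8(c)

Consider the event
$$\Delta^2\ge\theta d,\qquad\|g\|_\infty\le R_*\sqrt{\theta d}/16,\qquad\|W\|\le0.03\,R_*^3\theta\sqrt d .$$
Apply Fact A.1, the Gaussian tail bound, and Fact A.3 with $t=R_*^3\theta\sqrt d/200\ge\sqrt n$. Since $\theta\le1$, the event fails with probability at most $\exp(-R_*^6\theta^2d/K_0)$ when $K_0$ is large.

On this event, $\|b-\zeta\|_\infty\le R_*/8$ and $\Lambda\ge\theta\sqrt d>K_W$. Both alternatives of Lemma 3.5 are then impossible. ∎

## D Proof of Proposition 3.7

We first count gapped states of a Gaussian matrix. We transfer the count to $A$, allowing a small fraction of exceptional coordinates. We then remove the exceptions by repeatedly halving their number.

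### D.1 Gaussian Couplings

Let $\Phi_2(v;\omega)$ be the probability that two standard normals with correlation $\omega$ are both at most $v$. It is log-concave in $v$, and
$$\partial_v\Phi_2=2\varphi(v)\,\Phi\Big(v\sqrt{\tfrac{1-\omega}{1+\omega}}\Big),\qquad\partial_\omega\Phi_2=\frac{e^{-v^2/(1+\omega)}}{2\pi\sqrt{1-\omega^2}}.\tag{10}$$
For $\beta\in(0,1)$, define
$$\Psi_h(\beta)=\max_v\Big\{\beta\log\frac{2\Phi_2(v;2\beta-1)}{\beta}-\frac{(v+h)^2}2\Big\}.$$
Let $h_1=\lambda(0.279)-0.279$, so that $0.35<h_1<h_*$.

**Lemma D.1.** *If $h\in(h_1,h_*)$, then $\Psi_h(\beta)+\Psi_h(1-\beta)\le2\Sigma(h)$ for all $\beta\in(0,1)$.*

*Proof.* Let $z\in(0.278,0.279)$ be the maximizer in (1). Abbreviate $\Phi=\Phi(z)$ and $\lambda=\lambda(z)=z+h$. Then
$$\begin{gathered}0.609\le\Phi\le0.610,\qquad0.395\le\lambda^2\le0.397,\qquad0.17\le\lambda z\le0.18,\\ z^2\le0.078,\qquad\log(2\Phi)\ge0.198,\qquad\Phi(2z)\ge1.165\,\Phi .\end{gathered}$$
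Bounding $\log\Phi_2$ by its tangent at any point $v_0$ gives
$$\Psi_h(\beta)\le\beta\log\frac{2\Phi_2(v_0;2\beta-1)}\beta-\frac{(v_0+h)^2}2+\frac{(\mu-v_0-h)^2}2,\tag{11}$$
where $\mu=\beta\,\partial_v\log\Phi_2(v_0;2\beta-1)$.

Write the two arguments as $(1\pm\omega)/2$ with $\omega\in[0,1)$. At $v_0=z$, the slopes are $\mu=\lambda V_\pm$, where
$$V_\pm=\frac{(1\pm\omega)\psi_\pm}{q_\pm},\qquad q_\pm=\frac{\Phi_2(z;\pm\omega)}{\Phi^2},\qquad\psi_\pm=\frac1\Phi\,\Phi\Big(z\sqrt{\tfrac{1\mp\omega}{1\pm\omega}}\Big).$$

**Case 1: $\omega\le0.68$.** By (11) at $v_0=z$, it suffices to prove
$$S:=\sum_\pm(1\pm\omega)\log\frac{1\pm\omega}{q_\pm}\ \ge\ \lambda^2\sum_\pm(V_\pm-1)^2.\tag{12}$$
By (10),
$$q_\pm=1\pm\lambda^2\int_0^\omega\frac{E_\pm(r)}{\sqrt{1-r^2}}\,dr,\qquad E_\pm(r)=e^{\pm z^2r/(1\pm r)}.$$
The inequality $e^x\le1/(1-x)$ for $x<1$ gives $E_\pm\le1\pm z^2r$, so $E_++E_-\le2$. The logarithmic mean is at most the arithmetic mean, so $E_+-E_-\le2z^2r/(1-r^2)$. Writing $q_\pm=\bar q(1\pm x)$, we obtain
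$$1\le\bar q\le1+\lambda^2z^2\big((1-\omega^2)^{-1/2}-1\big)\le1+0.025\,\omega^2,$$
$$0\le x\le\lambda^2\arcsin\omega\le x_0:=0.4\,\omega+0.1\,\omega^3 .$$
The weight $\omega-r$ on $[x_0,\omega]$ has barycenter $(\omega+2x_0)/3\ge0.6\,\omega$. Jensen's inequality therefore gives
$$S=2\int_x^\omega\frac{\omega-r}{1-r^2}\,dr-2\log\bar q\ \ge\ \frac{(\omega-x_0)^2}{1-0.36\,\omega^2}-0.05\,\omega^2\ \ge\ 0.31\,\omega^2 .$$

We turn to the right side of (12). For $r\le0.68$,
$$\log\frac{E_-(r)}{\sqrt{1-r^2}}\ge-0.078(r+3.125r^2)+r^2/2\ge-0.006 .$$
With the integral formula for $q_\pm$, this gives
$$1+0.39\,\omega\le q_+\le1+\omega,\qquad1-\omega\le q_-\le1-0.39\,\omega .$$
Next, $1-\omega\le\sqrt{(1-\omega)/(1+\omega)}\le1/(1+\omega)$. The normal distribution function is concave on $[0,\infty)$, so chords and the tangent at $z$ give
$$1-0.19\,\omega\le\psi_+\le1-\frac{0.17\,\omega}{1+\omega},\qquad1+0.165\,\omega\le\psi_-\le1+\frac{0.18\,\omega}{1-\omega}.$$
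It follows that $-0.19\,\omega\le V_+-1\le0.44\,\omega$, and that
$$-0.57\,\omega\le1-V_-\le\frac{\omega(0.445+0.165\,\omega)}{1-0.39\,\omega}\le0.76\,\omega .$$
Since $0.397(0.44^2+0.76^2)<0.31$, inequality (12) holds.

**Case 2: $\omega>0.68$.** The two arguments are $t^2$ and $1-t^2$, with $0<t<0.4$. Put $\alpha=\arcsin t\in[t,1.029t]$, so that $\arccos\omega=2\alpha$.

For the argument $t^2$, use (11) at $v_0=0$. Here $\Phi_2(0;-\omega)=\alpha/\pi$ and $\mu=\sqrt{\pi/2}\,t^2/\alpha$. Thus
$$\Psi_h(t^2)\le t^2\log(0.656/t)-0.425\,t+0.786\,t^2 .$$

For the argument $1-t^2$, use $v_0=z$. Integrating (10) from $\omega$ to $1$ gives
$$1-0.538\,t\le\Phi_2(z;\omega)/\Phi\le1-0.49\,t .$$
Moreover, $2(1-t^2)\Phi\big(zt/\sqrt{1-t^2}\big)$ lies between $1-t^2$ and $1-t^2+0.223\,t$. Dividing this quantity by $\Phi_2(z;\omega)/\Phi$ gives $V_+$, so $|V_+-1|\le0.77\,t$. Recall that $\Sigma(h)=\log(2\Phi)-\lambda^2/2$. Then (11) yields
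$$\begin{aligned}\Psi_h(1-t^2)&\le\Sigma(h)-0.198\,t^2-(1-t^2)(0.49\,t+0.12\,t^2)+(t^2-t^4/2)+0.12\,t^2\\&\le\Sigma(h)-0.49\,t+0.802\,t^2+0.49\,t^3 .\end{aligned}$$

The sum of the two bounds is
$$\Sigma(h)+t\big[t\log(0.656/t)+1.588\,t+0.49\,t^2-0.915\big].$$
The bracket increases on $(0,0.4]$ and is below $-0.003$ at $0.4$. Since $\Sigma(h)>0$, the lemma follows. ∎

Let $Z$ be a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Let $X$ count the $s\in\{\pm1\}^n$ with $\min_is_i(Zs)_i\ge h\sqrt n$.

**Lemma D.2.** *For $h\in(h_1,h_*)$, we have $X\ge e^{n\Sigma(h)-o(n)}$ with probability at least $e^{-o(n)}$.*

*Proof.* The law of $Z$ is invariant under conjugation by diagonal sign matrices. Consider a principal block of size $\beta n$. Its row sums, divided by $\sqrt n$, have the law of $(\sqrt\beta\,g_i+g_0/\sqrt n)_i$, with independent standard normals $g_0,g_i$. Taking $\beta=1$ and applying Laplace's method gives
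$$\mathbb EX=2^n\,\mathbb E\,\Phi(g_0/\sqrt n-h)^n=e^{n\Sigma(h)+o(n)}.$$

For the second moment, take $s=\mathbf 1$ and $s'=\mathbf 1_T-\mathbf 1_{T^c}$, with $|T|=\beta n$ and $0<\beta<1$. Both are counted exactly when
$$\sum_{j\in U}Z_{ij}\ge h\sqrt n+\Big|\sum_{j\notin U}Z_{ij}\Big|\quad\text{for all }i\in U\tag{13}$$
holds for $U=T$ and for $U=T^c$.

Let $Y$ be the sum of the entries of the block $Z_{T,T^c}$. The centered row sums of this block, its centered column sums, and $Y$ are uncorrelated, hence independent. So the two events (13) are conditionally independent given $Y$.

Write $p_U(Y;h)$ for their conditional probabilities. Each is even in $Y$, and is log-concave in $Y$ by Prékopa's theorem. It is therefore largest at $Y=0$. Changing $Y$ by at most $1$ changes each sum in (13) by at most $1$, and $\mathbb P(|Y|\le1)$ is at least a constant times $1/n$. Hence, with $\tilde h=h-n^{-1/2}$,
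$$p_T(0;h)\le O(n)\,\mathbb E\,p_T(Y;\tilde h)=O(n)\,\mathbb E\,\Phi_2\big(g_0/\sqrt n-\tilde h;\,2\beta-1\big)^{\beta n}.$$
The function maximized in $\Psi_{\tilde h}(\beta)$ is $1$-strongly concave. So the last expectation is at most $\exp\big(n[\Psi_{\tilde h}(\beta)-\beta\log(2/\beta)]\big)$. The same holds for $T^c$ with $1-\beta$.

There are at most $2^ne^{n\,\mathrm{Ent}(\beta)}$ pairs for each $\beta$. Lemma D.1 gives
$$\mathbb EX^2\le2\,\mathbb EX+O(n^3)e^{2n\Sigma(\tilde h)}=e^{o(n)}(\mathbb EX)^2 .$$
The Paley–Zygmund inequality completes the proof. ∎

### D.2 Transfer to the Noise Matrix

Let $\mathcal A(\eta,k)$ be the set of $s\in\Omega$ such that $|\mathbf 1^\top As|\le\eta n^{3/2}$ and at most $k$ indices satisfy $s_i(As)_i<(h_*-\eta)\sqrt n$. We call these indices *exceptional*.

**Lemma D.3.** *For every $\eta>0$ there is $\delta\in(0,1)$ such that, for every $\varepsilon>0$, w.h.p. $|\mathcal A(\eta,\lfloor\varepsilon n\rfloor)|\ge e^{\delta n}$.*

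*Proof.* Fix $h\in(h_1,h_*)$ with $h>h_*-\eta/3$, and put $\delta=\Sigma(h)/2$. Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ below $h_*-2\eta/3$ and to $0$ above $h$. For symmetric $M$, set
$$F(M)=\log\sum_{s\in\{\pm1\}^n}e^{-U_s(M)},\qquad U_s(M)=\frac2\varepsilon\sum_i\psi\Big(\frac{s_i(Ms)_i}{\sqrt n}\Big).$$

**Step 1: Derivatives.** Equip symmetric matrices with the inner product $\langle M,M'\rangle=\frac12\operatorname{tr}(MM')$, for which $Z$ is standard Gaussian. Denote the associated norm by $|\cdot|$.

For $y\in\mathbb R^n$, the functional $M\mapsto\sum_iy_is_i(Ms)_i/\sqrt n$ has norm at most $\sqrt2\|y\|$. Hence $|\nabla U_s|^2=O(n)$, and $\nabla^2U_s$ has trace norm $O(n)$. With weights proportional to $e^{-U_s}$, the Hessian $\nabla^2F$ is the covariance of $\nabla U_s$ minus the mean of $\nabla^2U_s$. So $F$ obeys the same two bounds.

Since $F(Z)\ge\log X$, Lemma D.2 and Gaussian concentration imply $\mathbb EF(Z)\ge n\Sigma(h)-o(n)$.

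**Step 2: Interpolation.** As a function of $\Xi$, the variable $\langle M,A\rangle$ is a centered quadratic form with gradient $M\Xi/\sqrt D$. Gaussian integration by parts gives, for smooth $\phi$ with bounded gradient,
$$\mathbb E\big[\langle M,A\rangle\phi(A)\big]=\mathbb E\langle M,\mathsf T\,\nabla\phi(A)\rangle,\qquad\langle M,\mathsf TM'\rangle:=\frac{\operatorname{tr}(M\Xi\Xi^\top M')}{2D}.$$
The symmetric operator $\mathsf T$ satisfies $\|\mathsf T-I\|\le\|A\|/\sqrt D$. Take $Z$ independent of $A$ and set $A_t=\sqrt t\,A+\sqrt{1-t}\,Z$. Then
$$\frac d{dt}\mathbb EF(A_t)=\frac12\,\mathbb E\operatorname{tr}\big[(\mathsf T-I)\nabla^2F(A_t)\big]=O\big(n\sqrt{n/D}\big)=o(n).$$
The Poincaré inequality gives $\operatorname{Var}F(A)\le2\,\mathbb E\langle\nabla F,\mathsf T\nabla F\rangle=O(n)$. Thus $F(A)\ge n\Sigma(h)-o(n)$ w.h.p.

Let $\mathcal N(A)$ be the set of sign vectors with at most $\varepsilon n/2$ indices satisfying $s_i(As)_i<(h_*-2\eta/3)\sqrt n$. All other vectors together contribute at most $2^ne^{-n}$ to $e^{F(A)}$. So $|\mathcal N(A)|\ge e^{n\Sigma(h)-o(n)}$ w.h.p.

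**Step 3: Class counts and centering.** Let $e$ be an independent uniform sign vector and $A^e=\operatorname{diag}(e)A\operatorname{diag}(e)$. Then $A^e$ has the law of $A$, and coordinatewise multiplication by $e$ maps $\mathcal N(A)$ onto $\mathcal N(A^e)$.

Fix $s$, and fix $A$ with $\|A\|\le3\sqrt n$. The centered variables $\sum_{i\in S_\ell}e_is_i$ have variance at most $n$. The centered variable $\mathbf 1^\top A^e(e\circ s)=e^\top As$ has variance at most $9n^2$. By Chebyshev's and Markov's inequalities, w.h.p. at least half of $\mathcal N(A)$ therefore satisfies
$$\Big|\sum_{i\in S_\ell}s_i\Big|\le n^{3/4}\quad(\ell=1,2),\qquad|\mathbf 1^\top As|\le n^{5/4}.$$

Move each such vector into $\Omega$ by changing at most $3n^{3/4}$ signs. This map is at most $e^{o(n)}$-to-one. It changes $As$ by a vector of squared norm $O(n^{7/4})$. So only $O(n^{3/4})$ coordinates of $As$ change by more than $\eta\sqrt n/3$, and $\mathbf 1^\top As$ changes by $o(n^{3/2})$. The images lie in $\mathcal A(\eta,\lfloor\varepsilon n\rfloor)$. ∎

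### D.3 Removing the Exceptional Samples

**Lemma D.4.** *For every $\delta\in(0,1)$ there are $K_1,\varepsilon_0>0$ such that the following holds for large $n$. Let $B\subset[n]$ have size $1\le k\le\varepsilon_0n$. Fix $(\xi_j)_{j\notin B}$ with $\|A_{B^cB^c}\|\le3\sqrt n$, and fix $\mathcal S\subseteq\{\pm1\}^n$ with $|\mathcal S|\ge e^{\delta n/2}$. With probability at least $1-e^{-3\ell_k}$ over $(\xi_i)_{i\in B}$, at least $e^{-K_1\ell_k}|\mathcal S|$ vectors $s\in\mathcal S$ satisfy*
$$s_i\sum_{j\notin B}A_{ij}s_j\ge\sqrt n/2\quad\text{for all }i\in B.\tag{14}$$

*Proof.* Let $v_s$ be the unit vector in the direction of $\sum_{j\notin B}s_j\xi_j$. Uniformly in $s,s'$,
$$\Big\langle\sum_{j\notin B}s_j\xi_j,\sum_{j\notin B}s'_j\xi_j\Big\rangle=D\Big(\sum_{j\notin B}s_js_j'+o(n)\Big).$$
For $\varepsilon_0\le1/2$, the $i$th inequality in (14) therefore follows from $\langle\xi_i,s_iv_s\rangle\ge1$.

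Fix $\alpha\in(0,1/2)$ with $\mathrm{Ent}(\alpha)<\delta/16$. If $|\langle v_s,v_{s'}\rangle|>1-\alpha$, then $s'$ differs from $s$ or from $-s$ in at most $\alpha n$ coordinates outside $B$. For each $s$ and small $\varepsilon_0$, there are at most $2^{k+1}e^{n\,\mathrm{Ent}(\alpha)}\le e^{\delta n/8}$ such vectors $s'$.

*One constraint.* Fix $i\in B$ and $\mathcal T\subseteq\mathcal S$ with $|\mathcal T|\ge e^{\delta n/4}$. Let $e^{-Y}$ be the fraction of $s\in\mathcal T$ with $\langle\xi_i,s_iv_s\rangle\ge1$. Draw $M$ independent uniform elements of $\mathcal T$. If $Y>\log(2M)$, all of them fail the constraint with conditional probability at least $1/2$.

On the other hand, except with probability $M^2e^{-\delta n/8}$, the vectors $s_iv_s$ of the drawn elements have pairwise inner products at most $1-\alpha$. Slepian's inequality then gives, with independent standard normals $g_0,\dots,g_M$,
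$$\tfrac12\,\mathbb P\big(Y>\log(2M)\big)\le M^2e^{-\delta n/8}+\mathbb P\Big(\sqrt{1-\alpha}\,g_0+\sqrt\alpha\max_{1\le j\le M}g_j<1\Big).$$
Split the last event according to whether the maximum exceeds $\sqrt{\log M}$. For large $M$, its probability is at most $M^{-\alpha/8}+M^{-1}$. Taking $M=\lfloor e^y/2\rfloor$ yields
$$\mathbb P(Y>y)=O(e^{-\alpha y/8})\qquad\text{for }0\le y\le\delta n/24 .$$
So $Y'=\min(Y,\delta n/24)$ satisfies $\mathbb Ee^{\alpha Y'/16}\le K_2$, where $K_2$ depends only on $\delta$.

*All constraints.* Reveal the $\xi_i$, $i\in B$, one at a time, and keep the vectors that satisfy the constraints revealed so far. Let $Y_i'$ be the truncated variable for the current set. If that set has fewer than $e^{\delta n/4}$ elements, put $Y'_i=0$ instead. Iterated conditioning gives, for large $K_1$,
$$\mathbb P\Big(\sum_{i\in B}Y_i'\ge K_1\ell_k\Big)\le K_2^k\,e^{-\alpha K_1\ell_k/16}\le e^{-3\ell_k}.$$
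Decrease $\varepsilon_0$ so that $K_1\ell_k\le\delta n/24$. On the complementary event, no variable is truncated and, by induction, the current set never falls below $e^{\delta n/4}$ elements. The surviving fraction is then $\exp(-\sum_iY_i')\ge e^{-K_1\ell_k}$. ∎

**Proof of Proposition 3.7.** Take $\delta$ from Lemma D.3 applied with $\eta/2$, and $K_1,\varepsilon_0$ from Lemma D.4. For a small constant $\varepsilon\le\varepsilon_0$, define a deterministic sequence of *stages*. Start at $(\eta',k)=(\eta/2,\lfloor\varepsilon n\rfloor)$, and repeat
$$(\eta',k)\mapsto(\eta'+2\vartheta,\lfloor k/2\rfloor),\qquad\vartheta=(k/n)^{1/4},$$
until $k=0$. Summed over the stages, $\sum\vartheta=O(\varepsilon^{1/4})$ and $\sum\ell_k=O(n\varepsilon\log(e/\varepsilon))$. Since $\delta$ does not depend on $\varepsilon$, we may choose $\varepsilon$ so that
$$2\sum\vartheta\le\eta/2,\qquad(K_1+1)\sum\ell_k\le\delta n/2.\tag{15}$$

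**Step 1: Deleting a set of samples.** We claim that, on the event (3) and for small $\varepsilon$, every set $B$ of size $1\le k\le\varepsilon n$ and every sign vector $s$ satisfy
$$\#\Big\{i:\Big|\sum_{j\in B}A_{ij}s_j\Big|>\vartheta\sqrt n\Big\}\le\frac k4,\qquad\Big|\mathbf 1^\top As-\sum_{i,j\notin B}A_{ij}s_j\Big|\le\vartheta n^{3/2}.\tag{16}$$
If the first bound fails, take a set $T$ of $\lfloor k/4\rfloor+1$ offending indices. Then (3), applied to $U=T\cup B$, gives
$$\tfrac14k^2\sqrt{n/k}\le\|A_{TB}s_B\|^2=O\big(k^2\log(en/k)\big).$$
This is false for small $\varepsilon$. The second quantity in (16) is at most $2\|A\|\sqrt{kn}\le6\vartheta^2n^{3/2}$, which proves the claim.

**Step 2: Sets independent of the deleted samples.** For each stage $(\eta',k)$ with $k\ge1$ and each $B$ of size $k$, let $\mathcal S_B$ consist of the $s\in\Omega$ such that:

- $\big|\sum_{i,j\notin B}A_{ij}s_j\big|\le(\eta'+\vartheta)n^{3/2}$;
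- at most $k/4$ indices $i\notin B$ have $s_i\sum_{j\notin B}A_{ij}s_j<(h_*-\eta'-\vartheta)\sqrt n$.

This set depends only on $(\xi_j)_{j\notin B}$. The stages have distinct values of $k$, and $\sum_k\binom nke^{-3\ell_k}=o(1)$. So, w.h.p., the conclusion of Lemma D.4 holds simultaneously for every stage and every $B$ with $|\mathcal S_B|\ge e^{\delta n/2}$. We work on this event, together with (3) and the conclusion of Lemma D.3.

**Step 3: Halving.** We show by induction over the stages that
$$|\mathcal A(\eta'+2\vartheta,\lfloor k/2\rfloor)|\ge e^{-(K_1+1)\ell_k}\,|\mathcal A(\eta',k)|.\tag{17}$$
By the pigeonhole principle, some $B$ of size $k$ contains all the exceptional indices of at least $e^{-\ell_k}|\mathcal A(\eta',k)|$ vectors in $\mathcal A(\eta',k)$. By (16), these vectors belong to $\mathcal S_B$. By the earlier stages and (15), $|\mathcal S_B|\ge e^{\delta n/2}$.

Hence at least $e^{-K_1\ell_k}|\mathcal S_B|$ vectors of $\mathcal S_B$ satisfy (14). Take one of them, and recall that $h_*<1/2$. An index with $s_i(As)_i<(h_*-\eta'-2\vartheta)\sqrt n$ must be one of the at most $k/4$ indices allowed in the definition of $\mathcal S_B$, or one of the at most $k/4$ indices counted in (16). The second part of (16) gives $|\mathbf 1^\top As|\le(\eta'+2\vartheta)n^{3/2}$. This proves (17).

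At the last stage $k=0$, and (15) gives $|\mathcal A(\eta,0)|\ge e^{\delta n/2}$. This is Proposition 3.7, with $\delta/2$ in place of $\delta$. ∎
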